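# The intermediate Newton scheme under Kantorovich's condition: dominant splittings and row splittings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Newton-type scheme for $f(u)+g(u)=0$ that updates $f'$ and freezes $g'$. Uko and Ramirez Sierra proved convergence when $2(M+L)a\le1$, where $a$ bounds the first step and $M$, $L$ are normalized Lipschitz constants of $f'$, $g'$. Under a dominance condition on the splitting, we replace $M+L$ by a Lipschitz constant $K$ of $f'+g'$ and obtain optimal error bounds. This contains their theorem and allows $(M+L)/K$ to be arbitrarily large.

When $f$ and $g$ are complementary groups of equations in an $L^p$ norm, defined on a large enough ball, no dominance hypothesis is needed. The scheme then converges for $Ka\le1/2$ if $p=1$, for $Ka\le0.49$ if $p=\infty$, and for $Ka\le0.41$ for every $p$. The constant $1/2$ fails for $p=\infty$. When $M=L=K$, no criterion for general Banach spaces that uses only $a,K,M,L$ can go beyond $Ka\le3/8$.

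**Keywords:** Intermediate Newton scheme, Kantorovich condition, operator splitting, partial Jacobian updates.

## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $D\subset X$ is open and convex, and $f,g:D\to Y$ are Fréchet differentiable. We write $B[u_0,r]$ and $B(u_0,r)$ for the closed and open balls about a starting point $u_0\in D$. For the equation

$$F(u):=f(u)+g(u)=0, \tag{1}$$

the intermediate Newton scheme is

$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}F(u_m),\qquad m=0,1,\dots. \tag{2}$$

Its extreme cases $g=0$ and $f=0$ are Newton's method and the modified Newton method. We always assume that $J_0=F'(u_0)$ is invertible and that, for some $a,K>0$,

$$\|J_0^{-1}F(u_0)\|\le a,\qquad \|J_0^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|\quad(x,y\in D). \tag{3}$$

Both extreme methods converge under Kantorovich's condition $2Ka\le1$, provided $D$ is large enough [6].

For the scheme (2), Uko and Ramirez Sierra [9, Theorem 1] require

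$$2(M+L)a\le1, \tag{4}$$

where $M$ and $L$ are Lipschitz constants of $J_0^{-1}f'$ and $J_0^{-1}g'$. Their Remark 2 points out that $K$ can be smaller than $M+L$, so their bounds do not establish that (2) lies between the two classical methods.

The scheme was also studied by Uko and Velásquez Ossa [10]. Argyros and Uko [2] refined that analysis, using hypotheses of Zabrejko–Nguen type [12] and a modified majorant. General theorems on Newton-like methods apply as well (cf. [4,8,11]), and centre-Lipschitz constants can be used to sharpen the majorants (cf. [1]). These approaches estimate the variations of $f'$ and of $g'$ separately, in operator norm.

Separate Lipschitz constants have a definite limit. Let $|M-L|\le K<M+L$. We show in Proposition 3 that a criterion valid in all Banach spaces, and using only $a,K,M,L$, cannot go beyond

$$(M+L)a\le1-\frac{K}{2(M+L)}. \tag{5}$$

The same limit applies to centre-Lipschitz refinements whenever the centre constants equal the ordinary ones.

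We pass this limit by testing both parts of the derivative on the same vector. Put

$$A(x)=J_0^{-1}[f'(x)+g'(u_0)],\qquad E(x)=J_0^{-1}[g'(x)-g'(u_0)].$$

We call the splitting *dominant* if

$$\|A(x)v\|-\|E(x)v\|\ge(1-K\|x-u_0\|)\|v\|\qquad(x\in D,\ v\in X) \tag{6}$$

and, for some $L\ge0$ of arbitrary size,

$$\|E(x)\|\le L\|x-u_0\|\qquad(x\in D). \tag{7}$$

Our main result, Theorem 1, says that the hypotheses of Kantorovich's theorem for $F$ suffice for every dominant splitting. It contains [9, Theorem 1], and it can exceed the limit (5) by an arbitrarily large factor. Theorems 2 and 3 extend the argument to arbitrary updating schedules and to centre constants.

A natural use of (2) is to update some rows of the Jacobian and freeze the others. We say that $F=f+g$ is a *row splitting of type $p$*, $1\le p\le\infty$, if $X$ is the $\ell^p$-sum of closed subspaces $X_1$ and $X_2$, with $J_0^{-1}f$ taking values in $X_1$ and $J_0^{-1}g$ in $X_2$. This occurs when $Y$ is an $L^p$ space, $f$ and $g$ are the restrictions of $F$ to complementary sets of coordinates, and $X$ is normed by $\|J_0v\|$.

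For such splittings $M=L=K$ is possible. In that case (4) reads $Ka\le1/4$ and (5) reads $Ka\le3/8$. If $D$ contains $B[u_0,1/K]$, we obtain the following conditions.

| Type of row splitting | Sufficient condition | Sharpness |
|---|---|---|
| $p=1$ | $Ka\le1/2$ | best possible |
| $p=\infty$ | $Ka\le0.49$ | the best constant is below $1/2$ |
| any $p$ | $Ka\le0.41$ | not claimed |

## 2 Some preliminary results

In all proofs, and in Lemma 3 and Proposition 2, we translate by $u_0$ and multiply by $J_0^{-1}$. Thus $X=Y$, $u_0=0$ and $F'(0)=I$. We write

$$d_m=\|u_{m+1}-u_m\|,\qquad \ell_m=d_0+\dots+d_{m-1},\qquad t_+=\max\{t,0\}.$$

Let $h(t)=a-t+Kt^2/2$, so that

$$h(t+d)=h(t)-(1-Kt)d+Kd^2/2. \tag{8}$$

When $2Ka\le1$, the roots of $h$ are denoted by $t_*\le1/K\le T_*$. If also $B[u_0,t_*]\subset D$, Kantorovich's theorem [6] says that (1) has a solution in $B[u_0,t_*]$ and no other in $B[u_0,t_*]\cup[D\cap B(u_0,T_*)]$. We call it the *Kantorovich solution*.

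The first two lemmas are standard.

**Lemma 1** (cf. [9, Lemma 1]). *Let $\Psi$ be differentiable on $D$, let $z\in D$, and let $\|\Psi'(x)-\Psi'(z)\|\le c\|x-z\|$ on $D$. Then for $x,y\in D$,*

$$\|\Psi(y)-\Psi(x)-\Psi'(z)(y-x)\|\le c\|y-x\|\,(\|x-z\|+\|y-z\|)/2.$$

**Lemma 2** (method of continuity). *Let $S_\theta$, $0\le\theta\le1$, be a norm-continuous path of bounded operators on $X$ with $\|S_\theta v\|\ge c\|v\|$, where $c>0$. If one $S_\theta$ is invertible, then all are.*

*Proof.* An invertible $S_\theta$ has $\|S_\theta^{-1}\|\le1/c$, so every operator at distance less than $c$ from it is invertible. Finitely many such steps cover the path. ∎

The next lemma is the central estimate. Its hypothesis is a relative bound on $E$, in the spirit of [7, Chapter IV].

**Lemma 3.** *Let $x\in D$, and let $F'(x)=A+E$ be invertible, where $A$ and $E$ are bounded. Suppose that $\|Av\|-\|Ev\|\ge c\|v\|$ for all $v$, with $c>0$. Then $A$ is invertible. If $y=x-A^{-1}F(x)$ and $d=\|y-x\|$, then $cd\le\|F(x)\|$. If moreover $y\in D$, then*

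$$\|F(y)\|\le\min\{\|F(x)\|-cd,\ \|E\|d\}+Kd^2/2.$$

*Proof.* Invertibility follows from Lemma 2 with $S_\theta=A+\theta E$. For $v=y-x$ we have $Av=-F(x)$, and hence $0\le\|Ev\|\le\|F(x)\|-cd$. Finally,

$$F(y)=Ev+[F(y)-F(x)-F'(x)v],$$

and the bracket has norm at most $Kd^2/2$ by Lemma 1. ∎

We now introduce the majorant sequences.

**Proposition 1.** *Let $2Ka\le1$ and $L\ge0$. For $0\le t<t_*$ put*

$$N_L(t)=t+\frac{h(t)}{1-Kt+Lt}.$$

*Then $t<N_L(t)\le N_0(t)<t_*$, and $N_L$ is nondecreasing on $[a,t_*)$. The sequences*

$$t_{m+1}=N_L(t_m),\qquad w_{m+1}=N_0(w_m),\qquad k_{m+1}=N_K(k_m),\qquad t_0=w_0=k_0=0,$$

*increase to $t_*$. We have $t_m\le w_m$, and also $k_m\le t_m$ if $L\le K$.*

*Proof.* Taking $d=t_*-t$ in (8) gives $0<h(t)<(1-Kt)(t_*-t)$, which proves the first inequalities. With $\tau=N_L(t)-t$,

$$N_L'(t)=\frac{Lt-(L-K)\tau}{1-Kt+Lt}.$$

This is nonnegative if $L\le K$. It is also nonnegative if $L>K$ and $t\ge a$, because then $\tau\le h(t)\le a\le t$.

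Each sequence is increasing and bounded, so its increments tend to zero and its limit is a root of $h$. The comparisons follow by induction, since $N_L(0)=a$ and $N_L(t)$ is nonincreasing in $L$. ∎

The sequences $w_m$ and $k_m$ are the classical majorants for Newton's method and the modified method, formed with the constant $K$.

The steps of (2) need not be bounded by $t_{m+1}-t_m$. We therefore bound the residual by $h(s)$ at distance at most $s$ from $u_0$, as is done for instance in [5], and let $s$ follow the actual steps.

**Proposition 2.** *Let $2Ka\le1$, $B[0,t_*]\subset D$ and $L\ge0$. Consider an iteration $u_{m+1}=u_m-A_m^{-1}F(u_m)$ with bounded operators $A_m$, and put $E_m=F'(u_m)-A_m$. Suppose that, whenever $u_0,\dots,u_m$ are defined and lie in $D$,*

$$\|A_mv\|-\|E_mv\|\ge(1-K\ell_m)\|v\|\quad(v\in X),\qquad \|E_m\|\le L\ell_m. \tag{9}$$

*Then all iterates are defined and converge to the Kantorovich solution $u$. The numbers*

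$$s_0=0,\qquad s_{m+1}=\max\{s_m+d_m,\ N_L(s_m)\}$$

*satisfy $t_m\le s_m\le w_m$, and*

$$\|u_{m+1}-u_m\|\le s_{m+1}-s_m,\qquad \|u_m-u_0\|\le s_m,\qquad \|u-u_m\|\le t_*-s_m\le t_*-t_m. \tag{10}$$

*Proof.* We show by induction that

$$t_m\le s_m\le w_m,\qquad \ell_m\le s_m,\qquad \|F(u_m)\|\le h(s_m).$$

This holds for $m=0$. Assume it for $m$, and write $s=s_m$.

Since $\|F'(u_m)-I\|\le Ks<1$, Lemma 3 applies with $c=1-Ks$. Hence $u_{m+1}$ is defined and $s+d_m\le N_0(s)<t_*$. In particular $u_{m+1}\in D$. Lemma 3 and (8) now give

$$\|F(u_{m+1})\|\le\min\{h(s+d_m),\ Lsd_m+Kd_m^2/2\}.$$

Let $\tau=N_L(s)-s$. If $d_m\ge\tau$, the first entry equals $h(s_{m+1})$. If $d_m<\tau$, the second entry is at most $Ls\tau+K\tau^2/2$, which by (8) equals $h(s+\tau)=h(s_{m+1})$. Moreover $N_L(s)\le s_{m+1}\le N_0(s)$, so Proposition 1 gives $t_{m+1}\le s_{m+1}\le w_{m+1}$. Clearly $\ell_{m+1}\le s_{m+1}$, and the induction is complete.

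It follows that $s_m\to t_*$ and $\|u_{m+q}-u_m\|\le s_{m+q}-s_m$. Thus the iterates converge to some $u\in B[0,t_*]$, and (10) holds. Since $h(s_m)\to0$, we have $F(u)=0$. ∎

## 3 Convergence results

We begin with the main theorem.

**Theorem 1.** *Suppose that (3), (6) and (7) hold, that $2Ka\le1$, and that $B[u_0,t_*]\subset D$. Then the iterates (2) are well defined and converge to the only solution $u$ of (1) in $B[u_0,t_*]\cup[D\cap B(u_0,T_*)]$. They satisfy (10), and in particular*

$$\|u-u_m\|\le t_*-t_m.$$

*For all $a,K>0$ and $L\ge0$ with $2Ka\le1$, there is a problem for which this bound is an equality at every step. If $2Ka>1$, there is a problem satisfying (3), (6) and (7) on the whole space that has no solution.*

*Proof.* Take $A_m=A(u_m)$, so that $E_m=E(u_m)$. Since $\|u_m\|\le\ell_m$, conditions (6) and (7) imply (9), and Proposition 2 applies.

For the last two assertions take $X=D=\mathbb R$, $F=-h$, $g(x)=-Lx|x|/2$ and $f=F-g$. Then $A(x)=1-Kx+L|x|$ and $E(x)=-L|x|$, so (3), (6) and (7) hold. If $2Ka\le1$, then $u_m=t_m$ and $u=t_*$. Otherwise $F$ has no zero. ∎

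**Remark 1.** By the triangle inequality, (6) follows from

$$\|J_0^{-1}[f'(x)-f'(u_0)]v\|+\|J_0^{-1}[g'(x)-g'(u_0)]v\|\le K\|x-u_0\|\,\|v\|. \tag{11}$$

Under the hypotheses of [9, Theorem 1], conditions (3), (7) and (11) hold with $K=M+L$, and $t_m$ is the majorant used there. In that case $d_m\le h(s_m)/(1-Ms_m)=N_L(s_m)-s_m$, so $s_m=t_m$. Theorem 1 therefore returns that theorem with all three of its estimates.

**Remark 2.** Dominance places no bound on $M$ or $L$. In the scalar example above, both the Lipschitz and the centre-Lipschitz constants of $f'$ and $g'$ are $K+L$ and $L$, respectively. The limit (5) then forces $(K+2L)a<1$, while Theorem 1 needs only $2Ka\le1$.

More generally, let $X=\mathbb R^n$ with the $\ell^1$ norm, and let each $E(x)$ be diagonal with nonpositive entries. Then $\|v-E(x)v\|=\|v\|+\|E(x)v\|$. Since $A(x)$ differs from $I-E(x)$ by at most $K\|x-u_0\|$ in norm, (6) holds automatically.

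**Corollary 1.** *Let $F=f+g$ be a row splitting of type 1 satisfying (3), $2Ka\le1$ and $B[u_0,t_*]\subset D$. Then (2) converges to the Kantorovich solution. The estimates (10) hold with some $L\le K$, and $k_m\le t_m\le w_m$.*

*Proof.* The left side of (11) equals $\|J_0^{-1}[F'(x)-F'(u_0)]v\|$. So (11) holds, and (7) holds with some $L\le K$. ∎

For these splittings the error bound thus lies between those of Newton's method and the modified method, both formed with the true constant $K$. This is the comparison asked for in [9, Remark 2].

Dennis [3] showed that Kantorovich's condition suffices when the whole derivative is re-evaluated at arbitrary steps. In the next result each piece of the derivative has its own schedule.

**Theorem 2.** *Assume (3), $2Ka\le1$ and $B[u_0,t_*]\subset D$. Let $F'(x)=B_1(x)+\dots+B_n(x)$, where the $B_i(x)$ are bounded operators and*

$$\sum_{i=1}^n\|J_0^{-1}[B_i(x)-B_i(y)]v\|\le K\|x-y\|\,\|v\|\qquad(x,y\in D,\ v\in X). \tag{12}$$

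*For any indices $0\le j(i,m)\le m$, the iterates*

$$u_{m+1}=u_m-\Big[\sum_{i=1}^nB_i(u_{j(i,m)})\Big]^{-1}F(u_m)$$

*are well defined and converge to the Kantorovich solution, with $\|u-u_m\|\le t_*-k_m$.*

*If $X=\mathbb R^n$ with the $\ell^1$ norm, this applies with no further hypothesis when each column of the Jacobian is updated on its own schedule.*

*Proof.* Let $A_m$ be the operator in brackets. For each $i$, telescope $B_i$ along the iterates, first from $0$ to $j(i,m)$ and then from $j(i,m)$ to $m$. This gives

$$\|(A_m-I)v\|+\|E_mv\|\le\sum_{k<m}\sum_{i=1}^n\|[B_i(u_{k+1})-B_i(u_k)]v\|\le K\ell_m\|v\|.$$

Hence (9) holds with $L=K$, and Proposition 2 applies.

For columns take $B_i(x)v=v_iF'(x)e_i$. By (3), the $i$-th term of (12) is at most $K\|x-y\|\,|v_i|$. ∎

The gain from centre constants, which is Argyros's idea (cf. [1]), can be combined with dominance.

**Theorem 3.** *Let $0\le M_0\le\kappa\le K$. Assume (3) and (7), and assume that for $x\in D$ and $v\in X$,*

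$$\|A(x)v\|-\|E(x)v\|\ge(1-\kappa\|x-u_0\|)\|v\|,\qquad \|A(x)v\|\ge(1-M_0\|x-u_0\|)\|v\|.$$

*Define $\sigma_0=0$, $\delta_0=a$, $\sigma_{j+1}=\sigma_j+\delta_j$ and*

$$\delta_{j+1}=\delta_j\,\frac{(\kappa-M_0)\sigma_j+K\delta_j/2}{1-M_0\sigma_{j+1}}. \tag{13}$$

*Suppose that $M_0\sigma_j<1$ for all $j$, that $\sigma_j\to\sigma_*<\infty$, and that $B[u_0,\sigma_*]\subset D$. Then (2) is well defined and converges to a solution in $B[u_0,\sigma_*]$.*

*Proof.* If the fraction in (13) were at least 1 for some $j$, it would remain so, and $\sigma_j$ would diverge. Hence $\delta_{j+1}<\delta_j$ and $\kappa\sigma_j<1$ for all $j$.

For $s=\sigma_j+\xi$ with $0\le\xi\le\delta_j$, put

$$S(s)=\delta_0^2+\dots+\delta_{j-1}^2+\xi^2,\qquad H(s)=a-s+\kappa s^2/2+(K-\kappa)S(s)/2.$$

Then $H(s)=H(\sigma_j)-(1-\kappa\sigma_j)\xi+K\xi^2/2$. By induction $H(\sigma_j)=(1-M_0\sigma_j)\delta_j$. On each interval $[\sigma_j,\sigma_{j+1}]$ the function $H$ is therefore nonnegative and convex, with $H'(s)\ge M_0s-1$.

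We claim that $\ell_m<\sigma_*$ and $\|F(u_m)\|\le H(\ell_m)$. This holds for $m=0$. Assume it for $m$, and write $\ell_m=s=\sigma_j+\xi$.

The operators $F'(\theta u_m)$, $0\le\theta\le1$, are bounded below by $1-\kappa s>0$. By Lemmas 2 and 3, $F'(u_m)$ and $A(u_m)$ are invertible, and so $d_m\le H(s)/(1-M_0s)$. This has two consequences.

- The inequality $H(t)\le\delta_j(1-M_0t)$ holds at both ends of $[\sigma_j,\sigma_{j+1}]$, and by convexity throughout. So $d_m\le\delta_j$.
- The function $t+H(t)/(1-M_0t)$ is nondecreasing on that interval. So $s+d_m\le\sigma_{j+2}<\sigma_*$.

Next, $S(s+d_m)-S(s)-d_m^2$ equals $2\xi d_m$ if $\xi+d_m\le\delta_j$, and equals $2(\delta_j-\xi)(\delta_j-d_m)$ otherwise. In both cases it is nonnegative. Lemma 3 then gives

$$\|F(u_{m+1})\|\le H(s)-(1-\kappa s)d_m+Kd_m^2/2\le H(s+d_m),$$

which proves the claim.

Thus $\sum d_m\le\sigma_*$ and the iterates converge. The operators $A(u_m)$ are uniformly bounded by (3) and (7), so $F(u_m)\to0$. ∎

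**Remark 3.** Let $M,L$ be the Lipschitz constants in (4), and let $M_0\le M$ be a centre-Lipschitz constant of $J_0^{-1}f'$. Then $K=M+L$ and $\kappa=M_0+L$ are admissible, and (13) becomes the usual centre-Lipschitz majorant

$$(1-M_0\sigma_{j+1})\delta_{j+1}=M\delta_j^2/2+L(\sigma_{j+1}^2-\sigma_j^2)/2.$$

Theorem 3 contains the criteria derived from this majorant, and it allows the two sums to be replaced by the joint constants $K$ and $\kappa$.

For maximum norms it is natural to test $f$ and $g$ against the same functional. In $\mathbb R^n$, with $M_i$ and $L_i$ the Lipschitz constants for row $i$, the next theorem replaces $\max_iM_i+\max_iL_i$ by $\max_i(M_i+L_i)$.

**Theorem 4.** *Let $\Phi$ be a set of functionals with $\|v\|=\sup_{\phi\in\Phi}|\phi(v)|$ for all $v\in X$. Suppose that, for each $\phi\in\Phi$, the maps $\phi J_0^{-1}f'$ and $\phi J_0^{-1}g'$ have Lipschitz constants $M_\phi$ and $L_\phi$ on $D$ with $M_\phi+L_\phi\le K$. Suppose also that $\|J_0^{-1}F(u_0)\|\le a$, that $B(u_0,1/K)\subset D$, and that*

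$$Ka\le0.49.$$

*Then (2) is well defined and converges to the Kantorovich solution, with $\|u-u_m\|\le1.33\,(0.915)^{m-3}/K$ for $m\ge3$. The hypothesis on $\Phi$ holds for every row splitting of type $\infty$ that satisfies (3).*

*Proof.* For the last assertion, take the unit functionals that vanish on $X_1$ or on $X_2$.

By scaling, and by enlarging $a$, we may assume $K=1$ and $a=0.49$. Put

$$P(x)=f(0)+f'(0)x-f(x),\qquad Q(x)=g(0)+g'(0)x-g(x).$$

Then $\|P'(x)\|\le\|x\|$, so $A(x)=I-P'(x)$ is invertible for $\|x\|<1$. Let $x=u_m$ and $y=u_{m+1}$, with $\|x\|\le r<1$ and $\|y-x\|\le d$. The scheme reads

$$y=-F(0)+[P(x)+P'(x)(y-x)]+Q(x). \tag{14}$$

We derive three estimates. In each we apply $\phi$, use $M_\phi\alpha+L_\phi\beta\le\max\{\alpha,\beta\}$ for $\alpha,\beta\ge0$, and take the supremum over $\Phi$.

First, the bracket in (14) equals

$$\int_0^1\big\{P'(\theta x)y+[P'(x)-P'(\theta x)](y-x)\big\}\,d\theta.$$

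Its image under $\phi$ has modulus at most $M_\phi r(\|y\|+d)/2$, while $|\phi Q(x)|\le L_\phi r^2/2$. Hence

$$\|y\|\le\max\Big\{\frac{2a+rd}{2-r},\ a+\frac{r^2}{2}\Big\}. \tag{15}$$

Second, suppose that $\|y\|<1$ and $d^2\le1-2a$. Comparing the bracket with $P(y)$ by Lemma 1, we may bound its image by $M_\phi(\|y\|^2+d^2)/2$. Hence

$$\|y\|\le\max\big\{1-\sqrt{1-2a-d^2},\ a+r^2/2\big\}. \tag{16}$$

Third, suppose that $\|y\|\le r'<1$, and let $z=u_{m+2}$. Subtracting two instances of (14) gives

$$z-y=P'(y)(z-y)+[P(y)-P(x)-P'(x)(y-x)]+[Q(y)-Q(x)].$$

By Lemma 1, $d_{m+1}\le\max\{r'd_{m+1}+d^2/2,\ (r+r')d/2\}$. Therefore

$$d_{m+1}\le d\,\max\Big\{\frac{d}{2(1-r')},\ \frac{r+r'}2\Big\}. \tag{17}$$

Successive use of (15) and (17) yields the following upper bounds.

| $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\lVert u_m\rVert$ | 0 | 0.49 | 0.7254 | 0.8504 |
| $d_m$ | 0.49 | 0.2354 | 0.1431 | 0.1128 |

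Now assume that $\|u_m\|\le0.915$ and $d_m\le0.1128$, as is the case for $m=3$. Then (15) gives $\|u_{m+1}\|\le0.999$. Since $0.02-0.1128^2>0.085^2$ and $0.49+0.915^2/2<0.915$, the estimate (16) improves this to $\|u_{m+1}\|\le0.915$. Finally, (17) gives $d_{m+1}\le0.915\,d_m$.

By induction the steps decrease geometrically, and summing them gives the stated bound. Passing to the limit in (14) shows that the limit solves (1). Its norm is less than $1\le T_*$, so it is the Kantorovich solution. ∎

The next result covers all $p$, including orthogonal splittings in Hilbert space.

**Theorem 5.** *Let $F=f+g$ be a row splitting of type $p$, $1\le p\le\infty$, satisfying (3). If $Ka\le0.41$ and $B(u_0,1/K)\subset D$, then (2) is well defined and converges at least linearly to the Kantorovich solution.*

*Proof.* We may assume $K=1$ and $a=0.41$. Let $\Pi$ be the projection onto $X_1$ along $X_2$, and put

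$$C_m=I-F'(u_m),\qquad v_m=u_{m+1}-u_m,\qquad z_m=(I-\Pi)C_mv_m,\qquad \zeta_m=\|z_m\|.$$

Then $A(u_m)=I-\Pi C_m$ and $\|C_m\|\le\|u_m\|$. For $m\ge1$ let $V_m=\zeta_{m-1}+d_{m-1}^2/2$.

Suppose that $u_0,\dots,u_m$ lie in the open unit ball, where $m\ge1$, and that $\|u_m\|\le1-\varepsilon$ with $\varepsilon>0$. Then $A(u_m)$ is invertible. As in Lemma 3, $F(u_m)=R-z_{m-1}$ with $\|R\|\le d_{m-1}^2/2$, so $\|F(u_m)\|\le V_m$. Lemma 1 gives $\|u_m\|\le a+\|u_m\|^2/2+V_m$, that is,

$$(1-\|u_m\|)^2\ge0.18-2V_m. \tag{18}$$

We have $v_m=(\Pi C_mv_m+z_{m-1})-R$ and $C_mv_m=\Pi C_mv_m+z_m$. Because the norm is an $\ell^p$-sum,

$$\|\Pi C_mv_m+z_{m-1}\|\le\|C_mv_m\|+(\zeta_{m-1}-\zeta_m)_+.$$

Consequently

$$\varepsilon d_m\le(\zeta_{m-1}-\zeta_m)_++d_{m-1}^2/2\le V_m,\qquad \zeta_m\le(1-\varepsilon)d_m. \tag{19}$$

We claim that

$$\max\{V_m,\ d_{m-1}^2/(2\varepsilon)\}\le U\le\varepsilon^2\quad\Longrightarrow\quad V_{m+1}\le(1-\varepsilon+U/2)\,U. \tag{20}$$

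If $\zeta_m\le\zeta_{m-1}$, then (19) gives $\zeta_m+\varepsilon d_m\le V_m$. Otherwise it gives $\zeta_m+\varepsilon d_m\le d_m\le d_{m-1}^2/(2\varepsilon)$. In both cases $\zeta_m+\varepsilon d_m\le U$, so $d_m\le\varepsilon$ and

$$V_{m+1}\le\min\{(1-\varepsilon)d_m,\ U-\varepsilon d_m\}+d_m^2/2.$$

For $d_m\in[0,\varepsilon]$ the right side is largest at $d_m=U$. This proves (20).

We have $\zeta_0=0$ and $V_1\le0.08405$. With $m=1$ and $\varepsilon=0.59$, the inequalities (19) give $d_1\le0.1425$ and $V_2\le0.0686$. Thus $\|u_2\|\le0.5525$. With $m=2$, $\varepsilon=0.4475$ and $U=0.0686$, we obtain from (19) and (20) that $d_2\le0.154$ and $V_3\le0.0403$.

For $m\ge3$ put $U_m=\max\{V_m,\ d_{m-1}^2/0.6\}$. Assume that $\|u_m\|<1$ and $U_m\le0.041$, as is the case for $m=3$. By (18) we may take $\varepsilon=0.3$. Then $d_m\le U_m/0.3<0.14$, so $\|u_{m+1}\|<1$. Also, by (20),

$$V_{m+1}\le0.73\,U_m,\qquad d_m^2/0.6\le U_m^2/0.054\le0.76\,U_m.$$

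Hence $U_{m+1}\le0.76\,U_m$. The steps and residuals therefore tend to zero geometrically, and the iterates converge to a solution of norm at most $0.7<T_*$. ∎

We close with two counterexamples. The first proves the limit (5).

**Proposition 3.** *Let $a,K,M,L>0$, with $|M-L|\le K<M+L$ and $2Ka\le1$, and suppose that (5) fails. Then there are smooth maps $f,g$ on $\mathbb R^2$, with the $\ell^1$ norm, such that $J_0=I$ and (3) holds at $u_0=0$, the derivatives $f'$ and $g'$ have Lipschitz constants $M$ and $L$, and the scheme (2) either breaks down or is unbounded.*

*Proof.* Failure of (5) means that $h(1/(M+L))>0$. Since $1/(M+L)<1/K$, this gives $(M+L)t_*>1$. Choose $K'<K$ so close to $K$ that the smaller root $t'$ of $a-t+K't^2/2$ still satisfies $(M+L)t'>1$. As $|M-L|t'<Kt_*\le1$, we have

$$|1-Mt'|<Lt'. \tag{21}$$

Put $\alpha=K'M/(M+L)$ and $\beta=K'L/(M+L)$, and define

$$f(t,y)=(t-a-\alpha t^2/2,\ y-Mty),\qquad g(t,y)=(-\beta t^2/2,\ Lty-\varphi(t)).$$

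Here $\varphi$ is smooth, vanishes near $0$, and satisfies $|\varphi''|\le\min\{L-\beta,\ K-K'\}$. The norm of a bilinear map on $\ell^1$ is its largest norm on pairs of basis vectors. Hence $\|f''\|\le M$, $\|g''\|\le L$ and $\|F''\|\le K$.

As long as the scheme is defined, $u_m=(t'_m,y_m)$, where $t'_m$ is the sequence of Proposition 1 for the constants $K'$ and $\beta$. It increases strictly to $t'$ and does not depend on $\varphi$. The second coordinate satisfies

$$(1-Mt'_m)\,y_{m+1}=\varphi(t'_m)-[Lt'_m-M(t'_{m+1}-t'_m)]\,y_m. \tag{22}$$

By (21), there are $n\ge2$ and $\gamma>1$ such that the bracket is at least $\gamma|1-Mt'_m|$ for all $m>n$. Choose $\varphi$ with support in $(t'_{n-1},t'_{n+1})$ and $\varphi(t'_n)\ne0$. Unless the scheme breaks down, $y_n=0$, $y_{n+1}\ne0$, and $|y_{m+1}|\ge\gamma|y_m|$ for all $m>n$. ∎

**Remark 4.** Taking $M=L=\kappa/2$ and $2Ka=1$ shows that Theorem 1 becomes false if $K$ is replaced, in (6) alone, by any $\kappa>K$.

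The construction also shows that (2) need not be intermediate under (4), contrary to the expectation in [9, Remark 2]. Take $M=L=K$ and $4Ka\le1$, and use the same maps with $K'$ close to $K$ and $n$ large. The solution is $(t',0)$, and (22) gives

$$|y_{m+1}/y_m|\to Kt'/(1-Kt')>Kt_*.$$

The modified Newton map contracts $B[0,t_*]$ with ratio $Kt_*$. So in this example (2) is asymptotically slower than the modified method.

**Proposition 4.** *For every $a\le1/2$ sufficiently close to $1/2$, there is a row splitting of type $\infty$ on $\mathbb R^3$, satisfying (3) with $K=1$, for which (2) breaks down.*

*Proof.* Let $w_m$ and $k_m$ be as in Proposition 1 with $K=1$. Put

$$n=30,\qquad \varepsilon=1-w_n,\qquad \xi=w_n-w_{n-1},$$

$$\delta=\frac2\xi\Big[\varepsilon\Big(\varepsilon+\frac\xi2\Big)-h(w_n)+\frac{\xi^2}4\Big],\qquad c=\frac{2\delta}{(k_n-k_{n-1})^2}.$$

For $a=1/2$ we have $w_m=1-2^{-m}$, so $\xi=\varepsilon=2^{-n}$ and $\delta=5\varepsilon/2$. Also $k_{m+1}-k_m=(1-k_m)^2/2$, and by induction $1-k_m\ge1/(m+1)$. Hence $c\le20n^42^{-n}<1$. By continuity, $0<c<1$ and $\delta>\varepsilon+\xi$ for all $a\le1/2$ near $1/2$.

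On $\mathbb R^3$ with the maximum norm, define

$$f(x)=\Big(-h(x_1)+\tfrac14(x_1+x_3-w_{n-1})_+^2,\ 0,\ 0\Big),$$

$$g(x)=\Big(0,\ -h(x_2),\ x_3+\tfrac c2(x_2-k_{n-1})_+^2\Big).$$

Then $F'(0)=I$ and $\|F(0)\|=a$. The first component is $C^1$ and piecewise quadratic, with second derivative

$$-v_1v_1'\qquad\text{or}\qquad -v_1v_1'+\tfrac12(v_1+v_3)(v_1'+v_3').$$

Both forms take only the values $\pm1$ on sign vectors $v,v'$, so both have norm 1. The derivatives of the other two components have Lipschitz constants $1$ and $c$. Thus (3) holds with $K=1$.

The truncated terms and their derivatives vanish at $u_0,\dots,u_{n-1}$, so $u_m=(w_m,k_m,0)$ for $m\le n$. At $u_n$ the first component of $f$ has value $\xi^2/4-h(w_n)$ and gradient $(\varepsilon+\xi/2,\ 0,\ \xi/2)$. By the choice of $c$ and $\delta$,

$$u_{n+1}=(1,\ k_{n+1},\ -\delta).$$

This point is not a solution, because $h(k_{n+1})>0$. There $x_1+x_3-w_{n-1}=\varepsilon+\xi-\delta<0$, so the first row of $A(u_{n+1})$ is $(-h'(1),0,0)=0$. The next iterate is undefined. ∎

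The best constant for row splittings of type $\infty$ therefore lies in $[0.49,\,0.5)$. We do not know its exact value, nor the best constants for $1<p<\infty$.
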